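\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Ghat}{\widehat{\Gamma}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Multi-step policy evaluation along a trajectory:\\[.3em] A short and elementary proof}\\[1.2em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Duan and Wainwright bounded the estimation error of kernel-based multi-step temporal difference (TD) methods on one trajectory of a Markov reward process. In their bound, the mixing time multiplies the Bellman residual but not the Bellman fluctuations. We give a short, self-contained proof of this theorem, with the same sample size condition and the same exponential failure probability. In a norm adapted to the regularization, the error is controlled by two sample averages, one of vectors and one of operators. A single moment generating function calculation handles both, so that neither regeneration nor empirical process theory is needed. The argument also gives explicit constants, removes a restriction on the look-ahead, and saves a logarithmic factor.
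\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to predict the long-run reward of a policy from a record of its past behavior. When the state space is large, a standard tool is the least-squares temporal difference (LSTD) method~\cite{BB96,Boy99}. It solves an empirical Bellman equation over a linear space of functions, such as a reproducing kernel Hilbert space (RKHS). If the record is a trajectory, then the equation may look several steps ahead, but its terms are statistically dependent.

Duan and Wainwright~\cite[Theorem~1]{DW22} quantified the cost of this dependence. The noise level in their bound is the sum of two parts. The first comes from the randomness of the transitions, and behaves as it would for independent data. The second comes from mis-specification of the function class, and it alone grows with the mixing time. Their proof is long. In this paper, we show that the theorem follows from a brief calculation in a Hilbert space.

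\subsection{A preview}

The original proof~\cite[Section~5.1 and Appendix~E]{DW22} is organized into ten lemmas. It splits the chain at random renewal times, computes the variances of the resulting random-length blocks, and treats the first and last blocks separately. It then controls two localized empirical processes, using a Talagrand-type inequality for unbounded summands~\cite{Ada08} and a maximal inequality~\cite{MS93} for the random number of blocks. Two observations allow us to omit all of these steps.

\paragraph{A change of norm:}
The estimator solves a linear equation. In the norm $\|f\|^2=\|f\|_\mu^2+\rho^2\|f\|_\HH^2$, with $\rho$ matched to the regularization, the population version of this equation is coercive. It therefore suffices to bound the norms of two sample averages. Their mean squares are easy to compute, and they produce exactly the critical inequality and the sample size condition of~\cite{DW22}.

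\paragraph{From mean squares to tails:}
The usual Bernstein inequality in a Hilbert space has the total variance in its exponent. Here that would lose a factor of the effective dimension, because the theorem calls for the variance in a single direction. We obtain the latter by following the smoothed norm $F(y)=\sqrt{u^2+\|y\|^2}$ along blocks of fixed length. An increment $z$ raises $F$ by at most a linear functional of $z$ plus $\|z\|^2/(2u)$. The linear term involves only one direction, while the quadratic term is damped by $u$. Dependence between the blocks costs only a constant factor in the moment generating function.

\subsection{Related work}

The closest work is the paper~\cite{DW22} itself; see also the conference paper~\cite{DW23} and the earlier analysis for independent transitions~\cite{DWW21}. We are not aware of a subsequent simplification of its proof. We retain two of its ideas, both re-derived below: the basic identity for the error, and the expansion of the TD error into martingale differences. The coercivity of the population equation goes back to Tsitsiklis and Van Roy~\cite{TVR97}.

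Our change of norm is the standard operator approach to ridge regression~\cite{CDV07,HKZ14}, written with the inner product used by Shang and Cheng~\cite{SC13}. That approach has been applied to regression with dependent data by Blanchard and Zadorozhnyi~\cite{BZ19} and by Kachaiev et al.~\cite{KVR26,KBVR26}. In particular, the paper~\cite{KBVR26} controls a regularized covariance operator in Hilbert--Schmidt norm, as we do, although with a tail governed by the total variance. For mis-specified linear regression, Ziemann et al.~\cite{ZTPM23} showed that blocking preserves the correct noise level if variances are computed on whole blocks. They rely on a consequence of Talagrand's inequality~\cite{EL08}.

The ingredients of our concentration lemma also have precedents. Alternating blocks are due to Bernstein~\cite{Ber27}, and paying for dependence inside the moment generating function is a classical device for uniformly mixing sequences (e.g.,~\cite{Col84}). Pinelis~\cite{Pin94} studied vector martingales through a smooth function of the norm, and pathwise reductions to scalar martingales appear in~\cite{RS17,CM21}. Bounds that separate total from directional variance are known for independent sums~\cite{EL08} and for martingales~\cite{Jan26}. None of these results is invoked in our proof.

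\subsection{Contributions and paper organization}

Our contribution is a simpler proof of the upper bound~\cite[Theorem~1]{DW22} at full strength. Beyond basic probability, it uses only the Riesz, spectral and Lax--Milgram theorems. What it establishes is a slightly stronger statement (Theorem~\ref{thm:main}), of which the original is a special case (Corollary~\ref{cor:DW}). The minimax lower bound in~\cite{DW22} is a separate result, which we do not revisit.

\paragraph{Paper organization:}
Section~\ref{sec:setup} defines the model and the estimator, and Section~\ref{sec:main} states the bound. Section~\ref{sec:proofs} derives it from two lemmas on Markov chains, which are proved in Appendix~\ref{app:aux}.

\paragraph{Notation:}
We write $\ip{\cdot}{\cdot}_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Hilbert spaces are real and separable, and all functions are measurable. The operator $p\otimes q$ maps $h$ to $\ip{q}{h}\,p$. In the Hilbert space of Hilbert--Schmidt operators, it satisfies $\|p\otimes q\|_\HS=\|p\|\,\|q\|$ and $\ip{M}{p\otimes q}_\HS=\ip{M^*p}{q}$.

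\section{Background and problem set-up}
\label{sec:setup}

We adopt the model of~\cite{DW22}, describing first the process and then the estimator.

\subsection{Markov reward processes and Bellman operators}

Let $x_1,x_2,\ldots$ be a Markov chain with transition kernel $\PP$, started from its stationary distribution~$\mu$. We observe $x_1,\ldots,x_n$, and we know a bounded reward function $r$ and a discount factor $\gamma\in[0,1)$. Fix a look-ahead $1\le K<n$ and non-negative weights $w_1,\ldots,w_K$ with sum one. The $k$-step Bellman operator, its weighted version, and the effective discount factor are
\[
\TT^{(k)}f:=\sum_{i=0}^{k-1}\gamma^i\PP^ir+\gamma^k\PP^kf,
\qquad
\TT^{(w)}:=\sum_{k=1}^Kw_k\TT^{(k)},
\qquad
\gbar:=\sum_{k=1}^Kw_k\gamma^k,
\]
with $\TT^{(0)}f=f$. The \emph{TD error} of a function $f$ at time $t$ is
\begin{equation}\label{eq:td}
d_t(f):=\sum_{k=1}^Kw_k\Big\{\sum_{i=0}^{k-1}\gamma^ir(x_{t+i})+\gamma^kf(x_{t+k})\Big\}-f(x_t).
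\end{equation}
Its conditional mean given $x_1,\ldots,x_t$ is $(\TT^{(w)}f-f)(x_t)$.

\subsection{Kernel-based multi-step estimates}

Let $\HH$ be an RKHS with kernel $\mathcal K$. The target is the projected fixed point $f^*=\Pi\,\TT^{(w)}f^*$, where $\Pi$ is the orthogonal projection onto the closure of $\HH$ in $L^2(\mu)$. As in~\cite{DW22}, we assume that $f^*-r\in\HH$. By definition, the \emph{Bellman residual} $a:=\TT^{(w)}f^*-f^*$ satisfies
\begin{equation}\label{eq:orth}
\ip{h}{a}_\mu=0\qquad\text{for all }h\in\HH.
\end{equation}
Given a regularization parameter $\lambda>0$, the \emph{kernel LSTD estimate} is the solution $\fhat\in r+\HH$ of
\begin{equation}\label{eq:lstd}
\frac1{n-K}\sum_{t=1}^{n-K}h(x_t)\,d_t(\fhat\,)=\lambda\,\ip{h}{\fhat-r}_\HH
\qquad\text{for all }h\in\HH.
\end{equation}
This is the operator equation that defines the estimate in~\cite{DW22}, paired with a test function $h$.

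\section{Non-asymptotic upper bounds}
\label{sec:main}

We first state the bound in the form that our proof delivers, and then specialize it.

\subsection{Statement of the upper bound}

There is one assumption on the chain and one on the kernel.
\begin{description}
\item[(MIX)] For some $\tau\ge1$ and some probability measure $\nu$, we have $\PP(\cdot\mid x)\ge\nu(\cdot)/\tau$ for every state $x$.
\item[(KER)] We have $\sup_x\mathcal K(x,x)\le b^2$ and $\sup_j\|\phi_j\|_\infty\le\kappa$. Here the $\phi_j$ are the $L^2(\mu)$-orthonormal eigenfunctions of the covariance operator $f\mapsto\int\mathcal K(\cdot,x)f(x)\,\mu(dx)$, with eigenvalues $\mu_j>0$.
\end{description}
The \emph{kernel complexity} and the \emph{Bellman fluctuation} are
\[
\mathcal C(\delta):=\Big(\sum_j\min\{\mu_j/\delta^2,\,1\}\Big)^{1/2}
\quad\text{and}\quad
\sigma_m:=\sum_{i=1}^K\gamma^i\sqrt{\E\big[\Var[q_i(x_2)\mid x_1]\big]},
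\]
where $q_i:=\sum_{k=i}^Kw_k\TT^{(k-i)}f^*$. Fix a radius $R>0$ and a noise level $\zeta>0$ such that
\begin{equation}\label{eq:Rzeta}
R\ge\max\Big\{\|f^*-r\|_\HH,\ \frac{\|r\|_\infty}{b}\Big\}
\quad\text{and}\quad
\zeta\ge\frac{\sigma_m+2\sqrt\tau\,\|a\|_\mu}{1-\gbar}.
\end{equation}
The \emph{critical inequality} and the \emph{sample size condition} for a scalar $\delta>0$ are, respectively,
\begin{subequations}
\begin{align}
\mathcal C(\delta)&\le\frac{\sqrt n\,R}{\kappa\,\zeta}\,\delta,\label{eq:CI}\\
R^2\delta^2&\le\frac1{160}\,\frac{(1-\gbar)\,\zeta^2}{\sqrt{(\tau+K)\,n}}.\label{eq:size}
\end{align}
\end{subequations}

\begin{theorem}[Non-asymptotic upper bound]\label{thm:main}
Assume {\rm(MIX)} and {\rm(KER)}, and let $\delta>0$ satisfy \eqref{eq:CI} and~\eqref{eq:size}. Choose any $\lambda\ge(1-\gbar)\,\delta^2$, and set $\rho^2:=\lambda/(1-\gbar)$. With probability at least
\[
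1-220\exp\Big(-\frac{(1-\gbar)^2(1-\gamma)^2}{6400\,(K+\tau\log n)}\,\frac{n\rho^2}{b^2}\Big),
\]
equation~\eqref{eq:lstd} has a unique solution, and this solution satisfies
\[
\|\fhat-f^*\|_\mu^2+\rho^2\,\|\fhat-f^*\|_\HH^2\le 42^2\,R^2\rho^2 .
\]
\end{theorem}
\noindent The proof occupies Section~\ref{sec:proofs}.

\subsection{Comparison with the original statement}

The noise level used in~\cite{DW22} is
\[
\zeta_0:=\frac{\sigma_m+\sigma_a}{1-\gbar},
\qquad\text{where}\quad
\sigma_a:=2\sqrt\tau\,\|a\|_\mu\Big\{1+\frac14\log\frac{\|a\|_\infty}{\|a\|_\mu}\Big\}.
\]
Let $\delta_n$ be the smallest positive solution of~\eqref{eq:CI} with $\zeta=\zeta_0$.

\begin{corollary}[Theorem~1 of Duan and Wainwright]\label{cor:DW}
Assume {\rm(MIX)} and {\rm(KER)}, and suppose that~\eqref{eq:size} holds for $(\delta,\zeta)=(\delta_n,\zeta_0)$. For any $\lambda\ge c_0\,(1-\gbar)\,\delta_n^2\log n$, we have
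\[
\|\fhat-f^*\|_\mu^2\le c_1R^2\Big\{\delta_n^2\log^2n+\frac{\lambda}{1-\gbar}\Big\}
\]
with probability at least $1-c_2\exp\big(-c_3\frac{(1-\gbar)^2(1-\gamma)^2}{\tau+K}\,\frac{n\delta_n^2}{b^2}\big)$. One may take $c_0=2$, $c_1=42^2$, $c_2=220$ and $c_3=1/6400$.
\end{corollary}

\begin{proof}
Since $\|a\|_\infty\ge\|a\|_\mu$, the choice $\zeta=\zeta_0$ satisfies~\eqref{eq:Rzeta}. Since $n\ge2$, we have $2\log n\ge1$. It follows that $\rho^2\ge2\delta_n^2\log n\ge\delta_n^2$, and that $\rho^2/(K+\tau\log n)\ge\delta_n^2/(\tau+K)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The original theorem further assumes that $d\nu/d\mu\le1+C_\nu$ and $K\le\tau/C_\nu$ for some constant $C_\nu$. This restriction on the look-ahead is not needed here. The term $\delta_n^2\log^2n$ can also be dropped, so that the smallest $\lambda$ allowed by the corollary gives a squared error of order $R^2\delta_n^2\log n$.

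\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:lemmas} states the two facts about the chain that we need, and Section~\ref{sec:argument} deduces Theorem~\ref{thm:main}.

\subsection{Two auxiliary lemmas}
\label{sec:lemmas}

In both lemmas, (MIX) is in force, and $g$ is a bounded function with values in a Hilbert space.

\begin{lemma}[Mean squares]\label{lem:var}
Let $G_t=g(x_t,\ldots,x_{t+j})$, where $j\ge0$. Then for every $m\ge1$,
\[
\E\Big\|\sum_{t=1}^m(G_t-\E G_t)\Big\|^2\le m\,(2j+4\tau)\,\E\|G_1\|^2 .
\]
\end{lemma}

\begin{lemma}[Tails]\label{lem:tail}
Let $Z_t=g(x_t,\ldots,x_{t+K})$ have mean zero, and let $\varepsilon,v>0$ be such that
\begin{itemize}
\item[\rm(i)] $\E\|Z_1+\cdots+Z_m\|^2\le m\,n\,\varepsilon^2$ for every $m\ge1$;
\item[\rm(ii)] $\E\ip{h}{Z_1}^2\le v^2$ whenever $\|h\|\le1$;
\item[\rm(iii)] $\sup\|g\|\le v^2/\varepsilon$.
\end{itemize}
Then, with $\ell:=K+\lfloor\tau\log n\rfloor$, we have
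\[
\Prob\bigg(\Big\|\frac1{n-K}\sum_{t=1}^{n-K}Z_t\Big\|>20\,\varepsilon\bigg)\le110\exp\Big(-\frac{n\varepsilon^2}{\ell v^2}\Big).
\]
\end{lemma}
\noindent Their proofs are in Appendices~\ref{app:var} and~\ref{app:tail}.

\subsection{Main argument}
\label{sec:argument}

Equip $\HH$ with the inner product
\[
\ip{f}{h}:=\ip{f}{h}_\mu+\rho^2\ip{f}{h}_\HH .
\]
Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_\HH$, because $\|h\|_\mu\le\|h\|_\infty\le b\|h\|_\HH\le(b/\rho)\|h\|$. For the same reason, each state $x$ has a representer $\psi(x)\in\HH$ with $h(x)=\ip{h}{\psi(x)}$ for all $h\in\HH$, and
\begin{equation}\label{eq:psi}
\|\psi(x)\|\le b/\rho,
\qquad
\E\ip{h}{\psi(x_t)}^2=\|h\|_\mu^2\le\|h\|^2 .
\end{equation}
By the spectral theorem, the functions $\sqrt{\mu_j/(\mu_j+\rho^2)}\,\phi_j$ form an orthonormal basis for $\ip{\cdot}{\cdot}$, once we add a basis of the null space of the covariance operator. The added functions are countable in number and vanish $\mu$-almost everywhere. Since $\rho\ge\delta$, Parseval's identity and~\eqref{eq:CI} give, almost surely,
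\begin{equation}\label{eq:D}
\|\psi(x_t)\|^2=\sum_j\frac{\mu_j}{\mu_j+\rho^2}\,\phi_j^2(x_t)\le\kappa^2\,\mathcal C^2(\delta)\le D:=\frac{nR^2\delta^2}{\zeta^2}.
\end{equation}

Put $\eta_t:=\psi(x_t)-\sum_{k=1}^Kw_k\gamma^k\psi(x_{t+k})$, and define
\[
\Ghat:=\frac1{n-K}\sum_{t=1}^{n-K}\psi(x_t)\otimes\eta_t,
\qquad
\Gamma:=\E\Ghat,
\qquad
\xi:=\frac1{n-K}\sum_{t=1}^{n-K}d_t(f^*)\,\psi(x_t).
\]
We show below that, with the probability stated in the theorem,
\begin{equation}\label{eq:good}
\|\Ghat-\Gamma\|_\HS\le\frac{1-\gbar}{2}
\qquad\text{and}\qquad
\|\xi\|\le20\,(1-\gbar)R\rho .
\end{equation}

These two bounds imply the theorem. Indeed, $d_t(f^*+\Delta)=d_t(f^*)-\ip{\eta_t}{\Delta}$ for $\Delta\in\HH$. Thus $\fhat=f^*+\Delta$ solves~\eqref{eq:lstd} if and only if
\begin{equation}\label{eq:error}
\ip{h}{\Ghat\Delta}+\lambda\ip{h}{\Delta}_\HH=\ip{h}{\xi}-\lambda\ip{h}{f^*-r}_\HH
\qquad\text{for all }h\in\HH.
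\end{equation}
By stationarity and the Cauchy--Schwarz inequality,
\[
\ip{h}{\Gamma h}=\|h\|_\mu^2-\sum_{k=1}^Kw_k\gamma^k\,\E[h(x_1)h(x_{1+k})]\ge(1-\gbar)\|h\|_\mu^2 .
\]
Since $\lambda=(1-\gbar)\rho^2$, the first bound in~\eqref{eq:good} therefore gives $\ip{h}{\Ghat h}+\lambda\|h\|_\HH^2\ge\frac{1-\gbar}2\|h\|^2$. By the Lax--Milgram theorem, equation~\eqref{eq:error} has a unique solution $\Delta$. Taking $h=\Delta$ and using $\|\Delta\|_\HH\le\|\Delta\|/\rho$, we obtain
\[
\frac{1-\gbar}{2}\,\|\Delta\|^2\le\|\xi\|\,\|\Delta\|+\lambda R\,\|\Delta\|_\HH\le21\,(1-\gbar)R\rho\,\|\Delta\| .
\]
Hence $\|\Delta\|\le42R\rho$, as required. Each bound in~\eqref{eq:good} is now one application of Lemma~\ref{lem:tail}.

\paragraph{Bounding the operator:}
Let $G_t:=\psi(x_t)\otimes\eta_t$ and $Z_t:=G_t-\E G_t$, viewed as Hilbert--Schmidt operators. Take $\varepsilon:=(1-\gbar)/40$ and $v:=2b/\rho$. By~\eqref{eq:psi} we have $\|\eta_t\|\le v$, and by~\eqref{eq:D} we have $\|G_t\|_\HS\le2D$ almost surely. Lemma~\ref{lem:var} with $j=K$ gives
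\[
\E\|Z_1+\cdots+Z_m\|_\HS^2\le16\,m\,(\tau+K)\,D^2\le m\,n\,\varepsilon^2 ,
\]
where the last inequality is a rearrangement of~\eqref{eq:size}. This is condition~(i). For~(ii), let $\|M\|_\HS\le1$, and let $(e_i)$ be an orthonormal basis. By~\eqref{eq:psi},
\[
\E\ip{M}{Z_1}_\HS^2\le\E\ip{M^*\psi(x_1)}{\eta_1}^2
\le v^2\sum_i\E\ip{Me_i}{\psi(x_1)}^2\le v^2\sum_i\|Me_i\|^2\le v^2 .
\]
Condition~(iii) holds because $\|Z_t\|_\HS\le2(b/\rho)\,v=v^2$ and $\varepsilon\le1$. Consequently, the first bound in~\eqref{eq:good} fails with probability at most
\begin{equation}\label{eq:p1}
110\exp\Big(-\frac{(1-\gbar)^2\,n\rho^2}{6400\,\ell\,b^2}\Big).
\end{equation}

\paragraph{Bounding the noise:}
Now let $Z_t:=d_t(f^*)\,\psi(x_t)$, and take $\varepsilon:=(1-\gbar)R\rho$ and $v:=2bR/(1-\gamma)$. The mean of $Z_t$ is zero, since $\E\ip{h}{Z_t}=\ip{h}{a}_\mu=0$ by~\eqref{eq:orth}. Both $r$ and $f^*-r$ are bounded by $bR$. Writing $f^*=r+(f^*-r)$ in~\eqref{eq:td}, the terms $r(x_t)$ cancel, and so
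\[
|d_t(f^*)|\le bR\,\Big(\frac{\gamma}{1-\gamma}+\gamma+1\Big)\le v .
\]
Together with~\eqref{eq:psi}, this gives~(ii). It also gives~(iii), because $b/\rho\le v/\varepsilon$.

To check~(i), we reveal the states after $x_t$ one at a time. For $1\le i\le K$, the conditional mean $\E[d_t(f^*)\mid x_1,\ldots,x_{t+i}]$ equals $\gamma^iq_i(x_{t+i})$ plus a function of $x_t,\ldots,x_{t+i-1}$. For $i=0$, it equals $a(x_t)$. Summing the successive differences yields
\[
d_t(f^*)=a(x_t)+\sum_{i=1}^KW_{t,i},
\qquad\text{where}\quad
W_{t,i}:=\gamma^i\big\{q_i(x_{t+i})-(\PP q_i)(x_{t+i-1})\big\}.
\]
For each fixed $i$, the vectors $W_{t,i}\,\psi(x_t)$ are martingale differences in $t$, and hence orthogonal. The vectors $a(x_t)\psi(x_t)$ have mean zero by~\eqref{eq:orth}, so Lemma~\ref{lem:var} applies to them with $j=0$. Using~\eqref{eq:D} in both cases, we find that
\[
\E\Big\|\sum_{t=1}^mW_{t,i}\,\psi(x_t)\Big\|^2\le mD\,\E W_{1,i}^2
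\qquad\text{and}\qquad
\E\Big\|\sum_{t=1}^ma(x_t)\,\psi(x_t)\Big\|^2\le4\tau\,mD\,\|a\|_\mu^2 .
\]
Since $\sum_i(\E W_{1,i}^2)^{1/2}=\sigma_m$, Minkowski's inequality and~\eqref{eq:Rzeta} give
\[
\E\|Z_1+\cdots+Z_m\|^2\le mD\,\big(\sigma_m+2\sqrt\tau\,\|a\|_\mu\big)^2\le m\,n\,(1-\gbar)^2R^2\delta^2\le m\,n\,\varepsilon^2 ,
\]
which is~(i). Consequently, the second bound in~\eqref{eq:good} fails with probability at most
\begin{equation}\label{eq:p2}
110\exp\Big(-\frac{(1-\gbar)^2(1-\gamma)^2\,n\rho^2}{4\,\ell\,b^2}\Big).
\end{equation}
Adding~\eqref{eq:p1} and~\eqref{eq:p2}, and recalling that $\ell\le K+\tau\log n$, proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

The proof assigns a role to each part of the theorem. The critical inequality bounds the mean square of the noise $\xi$, and the sample size condition bounds that of $\Ghat-\Gamma$. The mixing time enters the noise level only through the Bellman residual, because the rest of the TD error consists of martingale differences. The factor $\log n$ comes from the block length and from nowhere else.

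Two questions are not addressed here. The sample size condition is quadratic in the effective dimension $D$, which reflects our use of the Hilbert--Schmidt norm. Since the argument needs only a lower bound on the quadratic form of $\Ghat$, a one-sided estimate might weaken this condition. It would also be of interest to remove the logarithm from Lemma~\ref{lem:tail} without lengthening its proof.

\appendix

\section{Proofs of the auxiliary lemmas}
\label{app:aux}

By (MIX), we can write $\PP(\cdot\mid x)=\tau^{-1}\nu+(1-\tau^{-1})\,\QQ(\cdot\mid x)$ for a Markov kernel $\QQ$. Each proof uses one standard consequence of this decomposition.

\subsection{Proof of Lemma~\ref{lem:var}}
\label{app:var}

Put $\alpha:=\sqrt{1-\tau^{-1}}$. Let $f$ be a bounded real function with $\mu(f)=0$. Then $\PP f$ has mean zero and differs from $\alpha^2\QQ f$ by a constant. By Jensen's inequality and the bound $\alpha^2\QQ\le\PP$,
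\[
\|\PP f\|_\mu^2\le\alpha^4\,\mu\big((\QQ f)^2\big)\le\alpha^4\,\mu\big(\QQ(f^2)\big)\le\alpha^2\,\mu\big(\PP(f^2)\big)=\alpha^2\,\|f\|_\mu^2 .
\]
Summing over coordinates extends this contraction to functions with values in a Hilbert space.

Let $Z_t:=G_t-\E G_t$ and $f(x):=\E[Z_1\mid x_1=x]$, so that $\mu(f)=0$ and $\|f\|_\mu^2\le\E\|Z_1\|^2\le\E\|G_1\|^2$. For a lag $s>j$, the Markov property and the Cauchy--Schwarz inequality give
\[
\E\ip{Z_1}{Z_{1+s}}=\E\ip{Z_1}{(\PP^{s-j}f)(x_{1+j})}\le\alpha^{s-j}\,\E\|G_1\|^2 .
\]
For $0\le s\le j$, the left-hand side is at most $\E\|G_1\|^2$. Expanding the square, we conclude that
\[
\E\|Z_1+\cdots+Z_m\|^2\le m\,\Big(2j+1+\frac{2\alpha}{1-\alpha}\Big)\,\E\|G_1\|^2 .
\]
The lemma follows because $1+\frac{2\alpha}{1-\alpha}=(1+\alpha)^2\,\tau\le4\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

Put $u:=n\varepsilon^2/(\ell v^2)$. The claim is vacuous if $u<2$. It is also immediate if $\varepsilon\ge v$, since then $\|Z_t\|\le\varepsilon$ by~(iii). We may therefore assume that $u\ge2$ and $\varepsilon<v$, in which case $n\ge2\ell\ge2K$.

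Cut $\{1,\ldots,n-K\}$ into consecutive blocks of length $\ell$, the last of which may be shorter. Let $m_j$ be the length of block $j$, and let $Y_j$ be the sum of the $Z_t$ over this block, multiplied by $u/(n\varepsilon)=\varepsilon/(\ell v^2)$. Then $\E Y_j=0$. By stationarity and the triangle inequality, conditions (i), (ii) and~(iii) give, respectively,
\begin{equation}\label{eq:blocks}
\E\|Y_j\|^2\le\frac{m_ju^2}{n},
\qquad
\E\ip{h}{Y_j}^2\le\frac{m_j^2\,\varepsilon^2}{\ell^2v^2}\le\frac{m_ju}{n}\quad\text{for }\|h\|\le1,
\qquad
\|Y_j\|\le1 .
\end{equation}

\paragraph{One block:}
Define $F(y):=\sqrt{u^2+\|y\|^2}$. Fix vectors $y$ and $z$ with $\|z\|\le1$. Since the square root is concave and $F(y)\ge u$,
\[
F(y+z)-F(y)\le p+q,
\qquad\text{where}\quad
p:=\frac{\ip{y}{z}}{F(y)}\in[-1,1]
\quad\text{and}\quad
q:=\frac{\|z\|^2}{2u}\in\Big[0,\frac14\Big].
\]
We have $e^{p+q}\le e^{5/4}<4$, and hence $e^{p+q}\le e^p+4q\le1+p+p^2+4q$. Taking $z=Y_j$ and using~\eqref{eq:blocks} with $h=y/F(y)$, we see that for every fixed $y$,
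\begin{equation}\label{eq:onestep}
0\le e^{F(y+Y_j)-F(y)}\le4
\qquad\text{and}\qquad
\E\,e^{F(y+Y_j)-F(y)}\le1+\frac{3m_ju}{n}.
\end{equation}

\paragraph{Alternate blocks:}
Any probability measure $\pi$ satisfies $\pi\PP-\mu=(1-\tau^{-1})(\pi-\mu)\QQ$. Thus each step of the chain shrinks the total variation distance to $\mu$ by the factor $1-\tau^{-1}$. For $s:=\ell-K+1\ge\tau\log n$, it follows that
\begin{equation}\label{eq:tv}
|\PP^s(B\mid x)-\mu(B)|\le(1-\tau^{-1})^s\le1/n
\qquad\text{for all states $x$ and sets $B$.}
\end{equation}

Let $S_j:=S_{j-2}+Y_j$, with $S_{-1}=S_0=0$. For $j\ge3$, the vector $S_{j-2}$ is determined by the states up to time $t:=(j-2)\ell+K$, whereas $Y_j$ is determined by the states from time $t+s$ onward. Condition on $x_1,\ldots,x_t$, which fixes $y=S_{j-2}$. By the Markov property and~\eqref{eq:tv}, this conditioning changes the mean of any $[0,4]$-valued function of $Y_j$ by at most $4/n$. Hence~\eqref{eq:onestep} yields
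\[
\E\,e^{F(S_j)}\le\Big(1+\frac{3m_ju+4}{n}\Big)\,\E\,e^{F(S_{j-2})}.
\]
For $j=1,2$, the same inequality follows from~\eqref{eq:onestep} with $y=0$.

There are at most $n$ blocks, their total length is at most $n$, and $F(0)=u$. Iterating therefore gives $\E\,e^{\|S_j\|}\le\E\,e^{F(S_j)}\le e^{4u+4}$ for every $j$. By Markov's inequality, $\Prob(\|S_j\|>5u)\le e^{4-u}$. We apply this bound to the sum over all odd blocks and to the sum over all even blocks. Outside an event of probability at most $2e^{4-u}\le110\,e^{-u}$, we obtain $\|\sum_jY_j\|\le10u$, that is,
\[
\Big\|\sum_{t=1}^{n-K}Z_t\Big\|\le10\,n\,\varepsilon\le20\,(n-K)\,\varepsilon .
\]
This proves the lemma. \qed

\end{document}
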